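# Learning Extensive Coulomb Systems with Interacting Electrons in Continuous Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the electronic Hamiltonian of a molecule or solid can be learned from its time evolution with a number of experiments polylogarithmic in the system size. The model consists of electrons in $\mathbb R^3$ and $K$ point nuclei, with exact Coulomb forces and no cutoff. Assume that the nuclei are separated, that their charges are bounded, and that the shape of the sample is known at some fixed resolution. Then all charges and positions can be found to precision $\varepsilon$ from $\varepsilon^{-2}\operatorname{polylog}(K/\varepsilon)$ experiments. Each experiment prepares localized wave packets, lets them evolve without control, and measures local occupation numbers. The exponent of $\varepsilon$ is optimal. The previous guarantee was polynomial in $K$ and neglected the repulsion between electrons. The proof combines a new estimate on the excess energy of the Coulomb dynamics with an adaptive protocol, which screens the nuclei and avoids their singularities before it knows where they are. With fast local pulses, the total evolution time drops to $O(\varepsilon^{-1}\log K)$.

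## I. Introduction

A Hamiltonian learning protocol is useful for large systems only if it probes many regions at once. For short-range lattice models this is well understood. The cost can be logarithmic in the system size [2], and with control the total evolution time reaches the Heisenberg scaling $1/\varepsilon$ [3,4]. Lattice fermions are treated in [5,6]. Long-range forces are harder: the power-law results of [4] need summable interactions, and the protocol of [7] covers slower decay at polynomial cost.

Bluhm, Lemm, Möbus and Siebert [1] began the study of Hamiltonian learning in continuous space. Using free fermions, they learn smooth potentials in parallel. For $K$ Coulomb centers their protocol is sequential, and its total evolution time is $\operatorname{poly}(K)\,\varepsilon^{-3}\ln(1/\delta)$ for failure probability $\delta$. They identify two obstacles to a scalable theory, namely the singularities of the potential and the interaction between the fermions. They trace both to a lack of Lieb–Robinson bounds.

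Such bounds have been proved for smeared interactions [8,9] and, recently, for smooth finite-range interactions in one dimension [10]. The operator-norm approach cannot extend to unregularized interactions [11]. A related inverse problem with Coulomb repulsion is solved in [12], for exactly known densities and analytic external potentials.

In this work we overcome both obstacles for the Hamiltonian of quantum chemistry,

$$
H=\sum_{i=1}^N\bigl(-\Delta_i+V(x_i)\bigr)+\sum_{i<l}\frac1{|x_i-x_l|},\qquad V(x)=-\sum_{k=1}^K\frac{Z_k}{|x-y_k|}. \tag{1}
$$

Our main result, Theorem 2, recovers all $Z_k$ and $y_k$ from $\varepsilon^{-2}\operatorname{polylog}(K/\varepsilon\delta)$ experiments. As in [1], an experiment consists of a local preparation, an uncontrolled evolution and a local measurement.

The difficulty is circular. An electron placed on a nucleus acquires a slowly decaying momentum tail and can disturb distant measurements. Moreover, the nuclei of a bulk sample create a field of order $K^{1/3}$ unless the electrons screen it. A good experiment must therefore avoid the nuclei and match their charge distribution, and both are unknown.

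We resolve this by assigning to each initial state a *defect* $D$, which counts the electrons placed on nuclei and the excess of the forces over a polylogarithmic threshold. We prove that the energy above a similar threshold stays bounded by $D$, up to polylogarithmic factors. There is no error term proportional to $N$. It follows that an experiment with defect $D$ corrupts far fewer than $D$ local estimates. We cannot tell which ones are corrupted, but using all of them to design the next experiment still halves a suitable bound on the defect. Iteration removes the defect altogether.

The energy estimate is in the spirit of the modulated energy method [13], and the iteration resembles the decoding of expander codes [14]. Reading forces from short-time data by Newton's theorem follows the treatment of potentials in [1]. A comparison with a lattice model, based on a different Grönwall estimate, appears in [10]. Other borrowed tools are credited where they are used.

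Section II describes the experiments and states the sampling theorem. Section III derives the main result, and Section IV treats pulses. Section V proves the sampling theorem from three estimates, which are established in Appendices A–C.

## II. Preliminaries and protocol

The electrons are spin polarized, so $H$ acts on $\bigwedge^NL^2(\mathbb R^3)$. Fix constants $Z^*\ge1$ and $0<y_*\le R$, and assume

$$
1\le Z_k\le Z^*,\qquad |y_k-y_l|\ge y_*\quad(k\ne l). \tag{2}
$$

Write $Y=\{y_1,\dots,y_K\}$. Tile space by the cells $\alpha+[0,R)^3$ with $\alpha\in R\mathbb Z^3$. We assume that **the set $\mathcal C$ of cells containing a nucleus is known**. Its shape is arbitrary, and $R$ may be a large constant. For a solid that fills a box without empty cells, this just means that the box is known.

Let $M=|\mathcal C|$, and let $n^*_\alpha$ be the unknown nuclear charge in cell $\alpha$. By (2) there is a known integer constant $Q$ with $1\le n^*_\alpha\le Q$. In particular, $M\le K\le QM$.

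**Notation.** Constants $c,C>0$ depend only on $Z^*,y_*,R$. Given $\varepsilon,\delta\in(0,1)$, set

$$
\lambda=\lambda_0+\ln^2\frac{M}{\varepsilon\delta},\qquad \rho=\lambda^{-1},\qquad\sigma=\lambda^{-2},\qquad\Lambda=\lambda^7,
$$

where $\lambda_0$ is a sufficiently large constant. We use three abbreviations:

- $X\lesssim X'$ means $X\le\lambda^CX'$.
- "poly" is a quantity bounded by $(\lambda M)^C$.
- $\nu$ is a nonnegative quantity bounded by $e^{-c\lambda}$.

Thus $\mathrm{poly}\cdot\nu$ is again of the form $\nu$, and is smaller than $\varepsilon\delta$. We write $\langle x\rangle=(1+|x|^2)^{1/2}$. Ordering points by their distance from $x$ gives

$$
\sum_{s\in A}(\sigma+|x-s|)^{-3}\le C\lambda^6,\qquad \sum_{s\in A'}\langle x-s\rangle^{-3}\le C\ln 2M\le C\sqrt\lambda \tag{3}
$$

for sets of $O(M)$ points, where $A$ is $\rho$-separated and $A'$ is $y_*$-separated.

**State preparation.** Let $f$ be the $L^2$-normalized multiple of $\exp(-1/(1-|x|^2))$ on the unit ball. We use the standard bound $|\hat f(k)|\le Ce^{-c\sqrt{|k|}}$. For $\rho$-separated *sites* $s_1,\dots,s_N$ with $N\le QM$, we prepare

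$$
\Psi_0=f_1\wedge\dots\wedge f_N,\qquad f_j(x)=\sigma^{-3/2}f\bigl((x-s_j)/\sigma\bigr).
$$

Expectations in $\Psi_t=e^{-itH}\Psi_0$ are denoted by $\langle\cdot\rangle_t$. By Newton's theorem, the mean initial force on packet $j$ is

$$
F_j=-\nabla V_\sigma(s_j)+\sum_{l\ne j}\frac{s_j-s_l}{|s_j-s_l|^3},\qquad V_\sigma=V*\sigma^{-3}f(\cdot/\sigma)^2. \tag{4}
$$

The sum is known. A nucleus farther than $\sigma$ from $s_j$ contributes to $\nabla V_\sigma(s_j)$ as a point charge, and every nucleus contributes at most $C\sigma^{-2}$.

**Measurement.** Choose a direction $\mu\in\{1,2,3\}$ and let

$$
u_j=2^{-1/2}\bigl(f_j-i\,\partial_\mu f_j/\|\partial_\mu f_j\|\bigr).
$$

At time $t$ we measure the commuting occupation numbers $a^*(u_j)a(u_j)$ for all $j$. Their expectations are denoted by $P_j(t)$.

The packets have disjoint supports. To first order in $t$, packet $j$ therefore moves in the potential $V+\sum_{l\ne j}f_l^2*|x|^{-1}$. The kinetic term drops out by parity, and integration by parts gives

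$$
P_j(0)=\tfrac12,\qquad F_{j,\mu}=2\|\partial_\mu f_j\|\,P_j'(0). \tag{5}
$$

The *defect* of the sites is

$$
D=\#\{j:\operatorname{dist}(s_j,Y)<\rho\}+\sum_j(|F_j|-\Lambda)_+^2 .
$$

It is unknown to the experimenter, apart from the bound $D\le\mathrm{poly}$.

**Theorem 1.** *For any choice of sites, the following statements hold with probability at least $1-\nu$. All evolution times are at most $1$.*

*(a) From $\lambda^C$ experiments one obtains estimates with*
$$\sum_j\bigl(|\widehat F_j-F_j|-1\bigr)_+^2\le D/\lambda .$$

*(b) If $D=0$, then from $\lambda^C\varepsilon^{-2}$ experiments one obtains estimates with $\max_j|\widehat F_j-F_j|\le\varepsilon/\lambda$.*

The estimators and the proof are given in Section V.

## III. Learning the Coulomb potential

**Theorem 2.** *Assume (2), and let $\mathcal C$ be known. There is an adaptive protocol that, with probability at least $1-\delta$, returns $K$ and estimates satisfying, up to relabeling,*

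$$
|\widehat Z_k-Z_k|\le\varepsilon,\qquad|\widehat y_k-y_k|\le\varepsilon\qquad\text{for all }k.
$$

*The number of experiments and the total evolution time are both*

$$
O\!\left(\varepsilon^{-2}\ln^C\frac{2K}{\varepsilon\delta}\right).
$$

*Each experiment uses $O(K)$ electrons with initial kinetic energy $O(\lambda^4)$ each. The classical computation is polynomial in $K$, $1/\varepsilon$ and $\ln(1/\delta)$.*

We first construct experiments without defect, and then use them to read off the nuclei.

### A. Removing the defect

A *layout* consists of integers $n_\alpha\in\{1,\dots,Q\}$ and *anchors* $b_\alpha$, for $\alpha\in\mathcal C$. The anchors satisfy $|b_\alpha-\alpha|\le3R$ and are $Q\rho$-separated. The sites of cell $\alpha$ are $b_\alpha+k\rho e_1$ with $0\le k<n_\alpha$.

For $m\in\mathbb R^{\mathcal C}$ define the coarse field

$$
\mathbb G(m)_\alpha=\sum_{\alpha'\ne\alpha}m_{\alpha'}\frac{\alpha-\alpha'}{|\alpha-\alpha'|^3}.
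$$

Every site $s_j$ of cell $\alpha$ satisfies

$$
|F_j-\mathbb G(n-n^*)_\alpha|\le C\lambda^4. \tag{6}
$$

Indeed, the $O(1)$ nearby cells contribute $O(\sigma^{-2})$. Each other cell contributes an error $O(|\alpha-\alpha'|^{-3})$, and these are summed by (3).

We detect a nearby nucleus through the variation of its field. Put

$$
\operatorname{osc}(b)=\max_{k,k'\in\{0,1,2\}}\bigl|\nabla V_\sigma(b+k\rho e_3)-\nabla V_\sigma(b+k'\rho e_3)\bigr|.
$$

**Lemma 3.** *Let $d=\operatorname{dist}(b,Y)$. Then $\operatorname{osc}(b)\ge c\rho(d+\rho)^{-3}-1$. If $d\ge4\rho$, then $\operatorname{osc}(b)\le C\rho d^{-3}+1$.*

*Proof.* All nuclei except the nearest are at distance at least $y_*/2$. By (3) they contribute at most $C\rho\sqrt\lambda\le1$ in total. The upper bound now follows from the mean value theorem.

For the lower bound, at least two of the three points are farther than $\sigma$ from the nearest nucleus. To these we apply

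$$
\left|\frac{x}{|x|^3}-\frac{x'}{|x'|^3}\right|\ge\frac{|x-x'|}{\max(|x|,|x'|)^3},
$$

which follows by comparing the radial and angular terms in the law of cosines. ∎

**Algorithm 1: Screening and avoiding the nuclei.**

*Input:* an offset $b\in[0,R)^3$.

The anchors are $b_\alpha=\alpha+b+\tau_\alpha\ell e_2$, where $\ell=\lambda^{-1/2}$ and $\tau_\alpha\in\{0,1\}$. Start from $n_\alpha=1$ and $\tau_\alpha=0$, and repeat the following steps $\lceil\lambda\rceil$ times.

1. Apply Theorem 1(a) to the layout and to its translates by $\rho e_3$ and $2\rho e_3$. Let $\widehat F_\alpha$ be the estimated force at $b_\alpha$ in the untranslated layout. Use (4) to estimate $\operatorname{osc}(b_\alpha)$.
2. Flip $\tau_\alpha$ wherever this estimate is at least $\lambda$.
3. Find $m\in[1,Q]^{\mathcal C}$ that minimizes, up to additive error $1$, the convex function
$$\mathcal L(m)=\Bigl(\sum_\alpha\bigl(|\mathbb G(n-m)_\alpha-\widehat F_\alpha|-\lambda^5\bigr)_+^2\Bigr)^{1/2}.$$
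4. Round each $m_\alpha$ to an adjacent integer, independently and without bias [15]. The result is the new $n_\alpha$.

Call a cell *exposed* if $\operatorname{dist}(b_\alpha,Y)<(Q+2)\rho$.

**Proposition 4.** *With probability at least $1-\nu$, Algorithm 1 ends with no exposed cell. On the same event, every layout that has the final numbers $n_\alpha$, and whose sites are at distance at least $\rho$ from $Y$, has $D=0$.*

*Proof.* We show that each round halves

$$
\Upsilon=\#\{\text{exposed cells}\}+\sum_\alpha\bigl(|\mathbb G(n-n^*)_\alpha|-\Lambda/2\bigr)_+^2 .
$$

By (6), the three layouts in step 1 have $D\le Q\Upsilon$.

*Exposed cells.* Call a cell accurate if its three estimated anchor forces have error at most $2$. By Theorem 1(a), at most $3Q\Upsilon/\lambda$ cells are inaccurate. In an accurate cell, $\operatorname{osc}(b_\alpha)$ is known up to error $4$.

If an accurate cell is exposed, Lemma 3 gives $\operatorname{osc}(b_\alpha)\ge c\lambda^2-1$, so its bit is flipped. Conversely, if the bit of an accurate cell is flipped, Lemma 3 places a nucleus within $C\lambda^{-2/3}$ of the old anchor. The new anchor is then at distance at least $\ell/2$ from this nucleus and at least $y_*/2$ from all others. Hence no accurate cell is exposed after the round.

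*Screening.* Put $\epsilon=(Q\Upsilon/\lambda)^{1/2}$. Theorem 1(a) and (6) give $\mathcal L(n^*)\le\epsilon$, so $\mathcal L(m)\le\epsilon+1$. By the triangle inequality, the vector

$$
x_\alpha=\bigl(|\mathbb G(m-n^*)_\alpha|-2\lambda^5\bigr)_+
$$

has $\|x\|_2\le2\epsilon+1$. Every nonnegative vector satisfies $\|(x-1)_+\|_2\le(\|x\|_2-1)_+$. Therefore $\|(x-1)_+\|_2\le2\epsilon$.

Let $n'$ be the rounded vector. Since $\sum_{\alpha'\neq\alpha}|\alpha-\alpha'|^{-4}\le C$, Hoeffding's inequality gives $\max_\alpha|\mathbb G(n'-m)_\alpha|\le\lambda$ with probability $1-\nu$. Then $|\mathbb G(n'-n^*)_\alpha|-\Lambda/2\le x_\alpha-1$, so the sum in $\Upsilon$ is at most $4\epsilon^2$ after the round.

The new value of $\Upsilon$ is thus at most $7Q\Upsilon/\lambda\le\Upsilon/2$. Initially $\Upsilon\le\mathrm{poly}$, so at the end $\Upsilon<1$. Then no cell is exposed and $|\mathbb G(n-n^*)_\alpha|\le\Lambda/2+1$. By (6), $|F_j|\le\Lambda$ in every layout with these $n_\alpha$. ∎

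### B. Charges and positions

*Proof of Theorem 2.*

*Step 1: Rough positions.* Run Algorithm 1 for an $\ell$-dense set of $O(\lambda^{3/2})$ offsets. After each run, repeat step 1 once more. The defect is now zero, so every $\operatorname{osc}(b_\alpha)$ is obtained up to error $2$. Mark the anchors at which the estimate is at least $\lambda^{1/4}$.

Every nucleus lies within $2\ell$ of some final anchor. There $\operatorname{osc}\ge c\lambda^{1/2}-1$ by Lemma 3, so that anchor is marked. The same lemma shows that every marked anchor lies within $C\lambda^{-5/12}\le\lambda^{-1/3}$ of a nucleus. The marked anchors therefore form well-separated clusters, one for each nucleus. This yields $K$ and points $\tilde y_k$ with $|\tilde y_k-y_k|\le\lambda^{-1/3}$.

*Step 2: Local formulas.* Let $r=y_*/4$, let $\xi$ be uniform on the unit sphere, and put $g(\xi)=\nabla V(\tilde y_k+r\xi)$. Then

$$
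Z_k=r^2\,\mathbb E[\xi\cdot g],\qquad Z_k(y_k-\tilde y_k)=\frac{r^3}{2}\,\mathbb E\bigl[3\xi(\xi\cdot g)-g\bigr]. \tag{7}
$$

These are moment identities of the kind used for inverse source problems [16]. For the potential of nucleus $k$, they follow from the first two terms of its multipole expansion. The potential $V'$ of the other nuclei is harmonic inside the sphere. Its mean radial derivative vanishes, and it contributes $\nabla V'(\tilde y_k)$ to both $\mathbb E[3\xi(\xi\cdot g)]$ and $\mathbb E[g]$. Hence it cancels from (7).

All multipole expansions converge geometrically on this sphere. The integrands in (7) are thus within $\nu$ of polynomials in $\xi$ of degree $\lceil\lambda\rceil$. A product Gauss rule with $O(\lambda^2)$ nodes and positive weights evaluates (7) up to error $\nu$.

*Step 3: Parallel evaluation.* Assign each $\tilde y_k$ to a nearest cell of $\mathcal C$. Each cell receives $O(1)$ points, which we treat in $O(1)$ passes.

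For a given pass and quadrature node $\xi$, a cell treating $\tilde y_k$ uses the anchor $\tilde y_k+r\xi$. These anchors are $y_*/2$-separated. Each idle cell uses an anchor inside that cell, at distance at least $2\lambda^{-1/3}$ from all $\tilde y_l$ and all other anchors. Such a point exists because the excluded volume in a cell is $O(1/\lambda)$. Take the numbers $n_\alpha$ from any run of Algorithm 1.

By Proposition 4 this layout has $D=0$. Theorem 1(b) and (4) give $g(\xi)$ up to error $\varepsilon/\lambda$ for all nuclei in the pass. Since $Z_k\ge1$, (7) yields the charges and positions up to error $C\varepsilon/\lambda+\nu\le\varepsilon$.

We have applied Theorem 1 at most $\lambda^C$ times. This gives the stated cost and a failure probability $\nu\le\delta$. The classical computation consists of explicit sums, the convex programs of Algorithm 1, and the linear programs of Section V. ∎

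### C. Optimality in the precision

**Proposition 5.** *Fix $\mathcal C$ and let $\varepsilon<R/6$. Consider adaptive protocols whose experiments prepare at most $QM$ electrons with mean kinetic energy at most $\mathsf E\ge1$, evolve for any time without control, and perform any measurement. Learning the positions to precision $\varepsilon$ with probability $2/3$ requires at least $c_M/(\mathsf E\varepsilon^2)$ experiments.*

*Proof.* Compare unit charges at the cell centers with their translate by $3\varepsilon e_1$. The two Hamiltonians are conjugate under the translation $S$ of all electrons, and $\|(S-1)\varphi\|\le3\varepsilon\sqrt N\|\nabla\varphi\|$.

Hardy's inequality and energy conservation give $\|\nabla\Psi_t\|^2\le C_M\mathsf E$ for all $t$. The two final states of an experiment therefore differ by at most $C_M\varepsilon\sqrt{\mathsf E}$ in norm. Given any history, the two outcome distributions have Bhattacharyya coefficient at least $1-C_M\mathsf E\varepsilon^2$. These bounds multiply over successive experiments, while success requires a final coefficient of at most $\sqrt{8/9}$. ∎

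For fixed $M$, our protocol has $\mathsf E=\operatorname{polylog}(1/\varepsilon)$. Its number of experiments is thus optimal in $\varepsilon$ up to logarithms.

## IV. Learning with local pulses

If fast pulses are available, the problem becomes much easier, and the occupied cells need not be known. We combine the reshaping method of [3] with pairs of orbitals that create the same exterior field.

**Theorem 6.** *Assume (2), and suppose that the nuclei lie in a known set of $M$ cells, some of which may be empty. Allow single-mode sign flips $1-2a^*(v)a(v)$ at time intervals polynomially small in $M/\varepsilon$. Then all charges and positions can be learned to precision $\varepsilon$, with probability $1-\delta$, in total evolution time $O(\varepsilon^{-1}\ln(2M/\delta))$.*

*Proof.* We may assume that $\varepsilon$ is small. Let $r=y_*/4$. Choose $\varphi_0\in C_c^\infty(B(0,2r);[0,1])$ equal to $1$ on $B(0,r)$, and set $\varphi_\mu=x_\mu\varphi_0$. Cover the cells by $O(M)$ balls $B(b,r)$ centered on a grid. It suffices to estimate

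$$
m_\varphi(b)=\sum_kZ_k\varphi(y_k-b),\qquad\varphi\in\{\varphi_0,\dots,\varphi_3\},
$$

to precision $c\varepsilon$. Indeed, each sum has at most one nonzero term. If the estimate of $m_{\varphi_0}(b)$ exceeds $1/2$, the ratios $m_{\varphi_\mu}/m_{\varphi_0}$ locate a nucleus. Every nucleus is found in this way, and its charge is the largest value of $m_{\varphi_0}$ among the balls that report it.

Fix $\varphi$. Split the centers into $O(1)$ classes in which the balls $B(b,4r)$ are disjoint, and fix one class. Choose $0\le h\in C_c^\infty(B(0,3r))$ equal to a large constant on $B(0,2r)$, and put $\tilde h=(h^2+\Delta\varphi)^{1/2}$. Choose a real smooth $h_1$ supported in $3r<|x|<4r$ with $\|h_1\|^2=\langle h,\tilde h\rangle$. For a suitable $c_0>0$, the functions

$$
v_0=c_0(h+h_1),\qquad v_1=c_0(\tilde h-h_1)
$$

are orthonormal, and $v_1^2-v_0^2=c_0^2\Delta\varphi$.

For a bit string $z$, let $|z\rangle=\bigwedge_bv_{z_b}(\cdot-b)$. The potential $\Delta\varphi*|x|^{-1}=-4\pi\varphi$ vanishes on the other balls, so the repulsion energy does not depend on $z$. Consequently,

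$$
\langle z|H|z\rangle=\text{const}+\sum_bz_b\omega_b,\qquad\omega_b=\|\nabla v_1\|^2-\|\nabla v_0\|^2+4\pi c_0^2m_\varphi(b).
$$

Conjugate each time step $e^{-i\tau H}$ by a fresh, uniformly random product $G$ of sign flips of the modes $v_0(\cdot-b)$ and $v_1(\cdot-b)$. The averaged operator conserves the occupation numbers of these modes and the total particle number. Hence

$$
\mathbb E[Ge^{-i\tau H}G]\,|z\rangle=\langle z|e^{-i\tau H}|z\rangle\,|z\rangle .
$$

The eigenvalue differs from $e^{-i\tau\langle z|H|z\rangle}$ by at most $\tau^2\|H|z\rangle\|^2\le CM^C\tau^2$.

Start with $(v_0+v_1)/\sqrt2$ in each ball. Let $\Psi$ be the state at time $t$, and let $\Psi^{\rm id}$ be the state of independent qubits precessing at the frequencies $\omega_b$, with the matching global phase. Both are unit vectors, so

$$
\mathbb E\|\Psi-\Psi^{\rm id}\|^2\le2\|\mathbb E\Psi-\Psi^{\rm id}\|\le CM^Ct\tau .
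$$

For polynomially small $\tau$ this is a small constant. Measuring the modes $(v_0+v_1)/\sqrt2$ and $(v_0+iv_1)/\sqrt2$ in $O(\ln(2M/\delta'))$ separate runs then gives every $\omega_bt$ modulo $2\pi$ up to error $1/2$, with failure probability $\delta'$.

The frequencies are bounded by a constant. As in robust phase estimation [17], double $t$ from a small constant to $C/\varepsilon$, resolving each phase ambiguity with the preceding estimate. Take $\delta'=c\delta2^{-k}$ at the $k$-th stage from the last. The evolution times sum to $O(\varepsilon^{-1}\ln(2M/\delta))$. ∎

## V. Methods for error estimates and proof of Theorem 1

Let $p_i=-i\nabla_i$, $\varpi(x)=\min(1,|x|^{-3})$ and $\bar\phi(x)=\operatorname{erf}(|x|/2\sigma)/|x|$. The local particle number, kinetic energy and field at site $j$ are

$$
\mathcal N_j=1+\sum_i\varpi(x_i-s_j),\qquad T_j=\sum_ip_i\cdot\varpi(x_i-s_j)p_i,
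$$

$$
G_j=\sum_i\nabla\bar\phi(s_j-x_i)-\sum_kZ_k\nabla\bar\phi(s_j-y_k).
$$

Define

$$
h_j(t)=\bigl\langle\mathcal N_j^2+T_j+|G_j|^2\bigr\rangle_t,\qquad\bar h_j(t)=h_j(0)+\frac1t\int_0^th_j(s)\,ds .
$$

The first estimate says that the defect controls the total excess of these local energies.

**Proposition 7.** *There are $t_0=\lambda^{-C}$ and continuous functions $d_j\ge0$ such that, for $0\le t\le t_0$,*
$$h_j(t)\lesssim1+d_j(t),\qquad\sum_jd_j(t)\le D+1 .$$

The second bounds the error of a difference quotient by the local energy. It holds even if packet $j$ covers a nucleus.

**Proposition 8.** *For $0<\eta\le1/2$ and $t>0$,*
$$\left|\frac{P_j(t)-P_j(0)}t-P_j'(0)\right|\lesssim\sqrt{\eta\,\bar h_j(t)}+\eta^{-8}\,t\,\bar h_j(t).$$

The third provides high precision once the defect is gone.

**Proposition 9.** *If $D=0$, there are $t_1=\lambda^{-C}$ and real polynomials $\tilde P_j$ of degree at most $\lceil\lambda\rceil$ with $|P_j-\tilde P_j|\le\nu$ on $[0,t_1]$ and $|P_j'(0)-\tilde P_j'(0)|\le\nu$.*

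*Proof of Theorem 1.* (a) The right evolution time depends on the unknown local energy, so we select it by Lepski's method [18].

Use the times $t^{(m)}=2^{-m}t_*$ for $0\le m\le m_*$, where $t_*\le t_0$ is fixed below. Since $D\le\mathrm{poly}$, we can take $m_*=O(\ln(\lambda M))$ with $4^{m_*}\ge D+2$. Averaging Proposition 7 over these time intervals gives numbers $\bar d_j\ge0$ with

$$
\max_m\bar h_j(t^{(m)})\lesssim g_j^2:=1+\bar d_j,\qquad\sum_j\bar d_j\le D+1 .
$$

The implicit constant does not depend on $t_*$.

At each time, estimate $F_{j,\mu}$ from (5) by the empirical difference quotient. By Proposition 8 the bias is at most

$$
\lambda^C\bigl(\sqrt\eta\,g_j+\eta^{-8}2^{-m}t_*g_j^2\bigr).
$$

Choose first $\eta$ and then $t_*$ as inverse powers of $\lambda$, so that the bias is at most $2^m/\lambda$ whenever $2^m\ge g_j$. By Hoeffding's inequality, $\lambda^C$ repetitions make the sampling error at most $2^m/\lambda$ for all $j,\mu,m$, with probability $1-\nu$.

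For each $j$ and $\mu$, let $I_m$ be the interval of radius $2^{m+1}/\lambda$ around the $m$-th estimate. Output a point of $I_{\hat m}\cap\dots\cap I_{m_*}$, where $\hat m$ is the least index for which this set is nonempty.

Let $m_j$ be the least index with $2^{m_j}\ge g_j$. The true value lies in $I_m$ for all $m\ge m_j$, so both it and the output lie in $I_{m_j}$. Each component therefore has error at most $8g_j/\lambda$, and

$$
|\widehat F_j-F_j|\le14\bigl(1+\bar d_j^{1/2}\bigr)/\lambda .
$$

If $D<1$, all these errors are below $1$. Otherwise the sum in (a) is at most $196(D+1)/\lambda^2\le D/\lambda$.

(b) We fit a polynomial, as in [2]. Let $n=\lceil\lambda\rceil$ and $\zeta=\varepsilon\lambda^{-C}$, with $C$ large. Estimate every $P_j$ up to error $\zeta$ at $2n^2+1$ equally spaced points of $[0,t_1]$. This takes $\lesssim\varepsilon^{-2}$ experiments. By linear programming, find a polynomial of degree at most $n$ within $2\zeta$ of these estimates. One exists by Proposition 9.

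Its difference $q$ from $\tilde P_j$ is at most $4\zeta$ at the sample points. Markov's inequality on $[0,t_1]$ states that $\|q'\|_\infty\le2n^2\|q\|_\infty/t_1$. It first gives $\|q\|_\infty\le4\zeta+\|q\|_\infty/2$, and then $|q'(0)|\le16n^2\zeta/t_1$. The claim follows from (5). ∎

## VI. Conclusions

The electronic Hamiltonian can be learned with polylogarithmically many experiments, despite its singularities, its long-range interaction and its unbounded propagation speed. A light cone valid for all probe states is not needed. It is enough that the errors of a poorly designed experiment are few compared with the flaws in its design.

The protocol is far from practical. The powers of the logarithm are large, preparation and measurement are assumed to be ideal, and the shortest evolution times are inverse polynomial in $K$. Screening uses both the attractive sign of the nuclei and the knowledge of the occupied cells. We do not know whether the latter can be dropped without pulses, or whether free fermions, which cannot screen, can achieve the same cost.

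## Appendix A: The excess energy estimate

Write $H=T+U$, with kinetic part $T$ and potential part $U$. Hardy's inequality gives $\|U\varphi\|\le\frac12\|T\varphi\|+\mathrm{poly}\,\|\varphi\|$. Together with the embedding $H^2(\mathbb R^3)\subset L^\infty$, this yields, for all $t$ and $\eta>0$,

$$
\|\Psi_t\|_{H^2}\le\mathrm{poly},\qquad\bigl\||x|^{-1}1_{|x|<\eta}\Psi_t\bigr\|\le\mathrm{poly}\cdot\sqrt\eta. \tag{A1}
$$

Here $x$ stands for any $x_i-x_l$ or $x_i-y_k$.

### 1. Cutoff functions

Let $S(u)=1/(\pi\cosh u)$. This is a probability density with variance $\pi^2/4$ and Fourier transform $1/\cosh(\pi y/2)$. Define the even, positive functions

$$
\gamma=S*(u^2-\lambda^2)_+,\qquad\beta=S*(\lambda^2-u^2)_+ .
$$

Then $\gamma-\beta=u^2+\text{const}$, the function $\gamma$ is convex, and $u^2-\lambda^2\le\gamma\le u^2+3$. From $|S'|,|S''|\le S$ and $|\gamma'|\le2|u|+C$ we obtain

$$
|\gamma'|,|\gamma''|\le\gamma,\qquad|\gamma'|\lesssim\min(\gamma,\sqrt\gamma),\qquad\gamma\le\nu\ \text{ on }[-\lambda/2,\lambda/2]. \tag{A2}
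$$

The function $S$ is holomorphic and decays exponentially in the strip $|\operatorname{Im}u|<\pi/2$. Hence $\beta$ extends to this strip, and

$$
|\beta'(u)|\lesssim\min(1,|u|)\qquad(|\operatorname{Im}u|\le1). \tag{A3}
$$

Set $\kappa=\lambda^5$.

**Lemma A.1.** *On $L^2(\mathbb R)$, let $p=-i\,d/dx$ and let $u$ be a bounded real function. The following hold as forms on $H^2(\mathbb R)$.*

*(a) If $u$ is holomorphic for $|\operatorname{Im}x|<\sigma$ with $|u'|\le A$ there, then $\pm i[u,\gamma(p/\kappa)]\le(A/\kappa)\,\gamma(p/\kappa)$.*

*(b) $\pm i[u,\beta(p/\kappa)]\lesssim\int e^{-\kappa|y|}|u(x+y)-u(x)|\,dy$.*

*(c) There is a Fourier multiplier $p^{\rm hi}$ with $(p^{\rm hi})^2\lesssim\gamma(p/\kappa)$ such that, for every bounded weight $\theta\geq 0$ with $|\theta'|\le\theta/\sigma$,*
$$\int\theta|\psi'|^2\lesssim\int\theta\bigl(|p^{\rm hi}\psi|^2+|\psi|^2\bigr).$$

*Proof.* (a) We use imaginary translations, as in the theory of positive commutators [19]. Let $\hat\varphi\in C_c^\infty$ and $a=\pm1/\kappa$, so that $e^{ap}\varphi(x)=\varphi(x-ia)$. Shifting the contour gives

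$$
\langle u\varphi,e^{ap}\varphi\rangle=\int u(x+ia/2)\,|\varphi(x-ia/2)|^2\,dx .
$$

Here $|\operatorname{Im}u(x+ia/2)|\le A/2\kappa$. Averaging over the two signs yields

$$
2|\operatorname{Im}\langle u\varphi,\cosh(p/\kappa)\varphi\rangle|\le(A/\kappa)\langle\varphi,\cosh(p/\kappa)\varphi\rangle .
$$

Substituting $\varphi=S(p/\kappa)\psi$ gives $\pm i[u,S(p/\kappa)]\le(A/\kappa)S(p/\kappa)$, which extends to $L^2$ by density. Conjugation by $e^{i\kappa vx}$ gives the same bound for $S(p/\kappa-v)$. Now integrate against $(v^2-\lambda^2)_+\,dv$.

(b) The operator $\beta(p/\kappa)$ is a convolution with a kernel of size $\lesssim e^{-\kappa|y|}$. Apply $2|\psi(x)\psi(x+y)|\le|\psi(x)|^2+|\psi(x+y)|^2$.

(c) Let $\zeta=S*1_{[-2\lambda,2\lambda]}$ and $p^{\rm hi}=p\,(1-\zeta(p/\kappa))$. We have $0\le1-\zeta\le\min(1,\gamma)$ and $u^2\le\gamma+\lambda^2$, so $u^2(1-\zeta)^2\le(1+\lambda^2)\gamma$. The remaining operator $p\,\zeta(p/\kappa)$ has a convolution kernel of size $\lesssim e^{-\kappa|y|}$. The claim follows from the Cauchy–Schwarz inequality and $\theta(x+y)\le e^{\kappa|y|/2}\theta(x)$. ∎

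### 2. Splitting the Hamiltonian

We use Ewald's splitting [20]. Let $\chi$ be the Gaussian density with variance $\sigma^2$ in each coordinate, and let $\phi=\chi*|x|^{-1}$. Then $\bar\phi=\chi*\phi$, and

$$
w(x):=|x|^{-1}-\bar\phi(x)=\operatorname{erfc}(|x|/2\sigma)/|x|\ge0 .
$$

Both $\phi$ and $\bar\phi$ are entire. By scaling, for $m=1,2$ and $|y|\le\sigma$,

$$
|\nabla^m\phi(x+iy)|+|\nabla^m\bar\phi(x+iy)|\le C(\sigma+|x|)^{-1-m}. \tag{A4}
$$

Define the static potential and the field created by the displacement of the electrons:

$$
\Phi(x)=\sum_j\bar\phi(x-s_j)-\sum_kZ_k\bar\phi(x-y_k),\qquad E(z)=\sum_i\nabla\phi(z-x_i)-\sum_j\nabla\phi(z-s_j).
$$

For each $z$, $E(z)$ is a function of the configuration $\mathbf x=(x_1,\dots,x_N)$. We always have $\|E\|_2\le\mathrm{poly}$. The identity $\int\nabla\phi(z-x)\cdot\nabla\phi(z-x')\,dz=4\pi\bar\phi(x-x')$ gives

$$
U=W_e-W_n+\frac1{8\pi}\int|E|^2+\sum_i\Phi(x_i)+\text{const},
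$$

where $W_e=\sum_{i<l}w(x_i-x_l)$ and $W_n=\sum_{i,k}Z_kw(x_i-y_k)$. By (3), (4) and (A4),

$$
|\nabla^2\Phi|\le C\lambda^6\ \text{ for }|\operatorname{Im}x|\le\sigma,\qquad|\nabla\Phi+F_j|\le C\lambda^4\ \text{ on }B(s_j,\sigma). \tag{A5}
$$

We now split both the kinetic energy and the field energy at a threshold. Let

$$
T_\gamma=\kappa^2\sum_{i,\mu}\gamma(p_{i\mu}/\kappa),\qquad U_\gamma=\frac{\Lambda^2}{8\pi}\int q^2,\qquad q(z)^2=\sum_\mu\bigl(\gamma(E_\mu(z)/\Lambda)-\gamma(0)\bigr).
$$

Define $T_\beta$ and $U_\beta$ by the same formulas with $\beta$ in place of $\gamma$. The operators $T_\beta,U_\beta,U_\gamma$ have norm at most poly, and

$$
H=T_\gamma-T_\beta+U_1+U_0+\text{const},\qquad U_1=U_\gamma+W_e-W_n,\qquad U_0=\sum_i\Phi(x_i)-U_\beta. \tag{A6}
$$

Gauss's law shows that $q$ controls the local density. Let $\omega(z)=\langle z\rangle^{-3-1/\lambda}$. Then $\|\omega\|_1\le C\lambda$, $|\nabla\omega|\le4\omega$, and $c\omega\le\omega*\chi\le C\omega$. Also $\langle z\rangle^{-3}\le e\,\omega(z)+e^{-3\lambda}$. Convolve the identity

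$$
\sum_i\chi(\cdot-x_i)=\sum_j\chi(\cdot-s_j)-\frac1{4\pi}\operatorname{div}E
$$

with $\omega$, and use (3) and $|E|\lesssim1+q$. For every configuration this gives

$$
\sum_i\langle z-x_i\rangle^{-3}+(\omega*|E|)(z)\lesssim1+(\omega*q)(z). \tag{A7}
$$

Next we introduce a weight that marks the nuclei and the regions of strong static field:

$$
\theta(x)=\sum_\mu\gamma(\partial_\mu\Phi(x)/\Lambda)+\sum_k\theta_k(x),\qquad\theta_k(x)=e^{-|x-y_k|/\sigma},\qquad\Theta=\sum_i\theta(x_i).
$$

Write $\bar\theta=\min(\theta,1)$. By (A2), (A5) and $\sum_k\theta_k\le C$, we have $|\nabla\theta|\le\theta/\sigma$ and $|\nabla\theta|\lesssim(\theta\bar\theta)^{1/2}$. Lemma A.1(c), applied on coordinate lines with the weight $\bar\theta$, and the Cauchy–Schwarz inequality give

$$
\sum_i\int\Bigl(\bar\theta(x_i)|\nabla_i\Psi|^2+(\theta\bar\theta)^{1/2}(x_i)|\Psi||\nabla_i\Psi|\Bigr)\lesssim\langle\Psi,(T_\gamma+\Theta)\Psi\rangle. \tag{A8}
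$$

This also controls the attraction. We have $w(x-y_k)\le C\theta_k/|x-y_k|$ and $\sum_k\theta_k\le C\bar\theta$. Apply the hydrogen bound $|x|^{-1}\le-\eta\Delta+\eta^{-1}$ to $\theta_k^{1/2}\Psi$, with $\eta$ a sufficiently small power of $1/\lambda$. Summing and using (A8), we get

$$
W_n\le\tfrac12T_\gamma+\lambda^{C_1}\Theta \tag{A9}
$$

for some constant $C_1$. The *excess energy* is

$$
\mathcal E=T_\gamma+U_1+(\lambda^{C_1}+1)\Theta .
$$

By (A9), each of the nonnegative operators $T_\gamma,U_\gamma,W_e,W_n,\Theta$ is $\lesssim\mathcal E$.

### 3. Propagation

**Theorem A.2.** *There is $t_0=\lambda^{-C}$ such that $\langle\mathcal E\rangle_t\lesssim D+\nu$ for $0\le t\le t_0$.*

*Proof.* We start with $t=0$. The decay of $\hat f$ and (A2) give $\langle T_\gamma\rangle_0\le\nu$, because $\sigma\kappa\lambda=\lambda^4$. On the support of $\Psi_0$ we have $W_e\le\nu$. There we also have $|E|\le C\sigma\lambda^6\le\Lambda$ by (3) and (A4), so $q^2\le\nu|E|^2$ and $U_\gamma\le\nu$.

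On $B(s_j,\sigma)$, treating $|F_j|\le2\Lambda$ and $|F_j|>2\Lambda$ separately in (A5) gives

$$
\theta\lesssim\nu+1_{\operatorname{dist}(s_j,Y)<\rho}+(|F_j|-\Lambda)_+^2 .
$$

Hence $\langle\mathcal E\rangle_0\lesssim D+\nu$.

The operator $\mathcal E-H$ is bounded, so $\langle\mathcal E\rangle_t$ is differentiable. By (A6) and the conservation of $H$,

$$
\frac d{dt}\langle\mathcal E\rangle_t=\bigl\langle i[U_1,T_\beta]+i[U_0,T_\gamma]+(\lambda^{C_1}+1)\,i[T,\Theta]\bigr\rangle_t .
$$

The singular potentials are commuted only with the bounded operator $T_\beta$. We show that each term is $\lesssim\langle\mathcal E\rangle_t+\nu$. For the last term this follows from (A8). There are four others.

*(i) The term $[U_\beta,T_\gamma]$.* Freeze all coordinates except $x_{i\mu}$, and continue that coordinate to $|\operatorname{Im}x_{i\mu}|<\sigma$. By (A4), $|\operatorname{Im}E|\le\Lambda$. Hence $U_\beta$ is holomorphic, and (A3) gives

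$$
|\partial_{i\mu}U_\beta|\lesssim\int\min(1,|E(z)|)\,\langle z-\operatorname{Re}x_i\rangle^{-3}dz\lesssim1 .
$$

In the last step, distances up to $e^\lambda$ contribute $C\lambda$, and larger distances contribute $Ce^{-3\lambda/2}\|E\|_2$. Lemma A.1(a) yields $\pm i[U_\beta,T_\gamma]\lesssim T_\gamma$.

*(ii) The term $[\sum_i\Phi(x_i),T_\gamma]$.* On a line in direction $\mu$, write $\Phi=u^{\rm lo}+u^{\rm hi}$ with

$$
(u^{\rm lo})'=-\frac\Lambda2\beta'(\partial_\mu\Phi/\Lambda),\qquad(u^{\rm hi})'=\frac\Lambda2\gamma'(\partial_\mu\Phi/\Lambda).
$$

Both functions are bounded, because $\partial_\mu\Phi$ is integrable on the line. By (A3) and (A5), Lemma A.1(a) applies to $u^{\rm lo}$ with $A\lesssim1$. These parts contribute $\lesssim T_\gamma$.

For the other part, (A2) gives $|(u^{\rm hi})'|\lesssim(\theta\bar\theta)^{1/2}\le\theta$. Write $\kappa^2\gamma(p/\kappa)=p^2+\kappa^2\beta(p/\kappa)+\text{const}$. The commutators with $p^2$ contribute $\lesssim T_\gamma+\Theta$ by (A8). Those with $\beta(p/\kappa)$ contribute $\lesssim\Theta$, by Lemma A.1(b) and $\theta(x+y)\le e^{|y|/\sigma}\theta(x)$.

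*(iii) The term $[U_\gamma,T_\beta]$.* Apply Lemma A.1(b). Displacements $|y|>1$ contribute $\nu$. For the others, we bound $\partial_{i\mu}U_\gamma$ at a configuration in which $x_i$ has moved by at most $1$.

The field $E'$ of such a configuration satisfies $|E'-E|\le\Lambda$. We claim that

$$
|\gamma'(E'_\mu/\Lambda)|\lesssim\min(q,q^2)+\nu|E'|,
$$

where $q$ refers to the original configuration. If $|E'_\mu|\le\lambda\Lambda/2$, this follows from $\gamma'(0)=0$ and $|\gamma''|\le\nu$ on $[-\lambda/2,\lambda/2]$. Otherwise it follows from (A2), since $\gamma(E'_\mu/\Lambda)\le e\,(q^2+\gamma(0))$ and $\gamma(0)\le\nu|E'|$.

By (A4) and the Cauchy–Schwarz inequality, the terms $\nu|E'|$ contribute $\nu$ in total. Summing the rest over $i$, and using (A7) and Young's inequality, we find

$$
\pm i[U_\gamma,T_\beta]\lesssim\int\min(q,q^2)\sum_i\langle z-x_i\rangle^{-3}dz+\nu\lesssim\int\bigl(q^2+q\,(\omega*q)\bigr)+\nu\lesssim U_\gamma+\nu .
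$$

*(iv) The term $[W_e-W_n,T_\beta]$.* By (A1), we may replace $w$ by $w_1=w1_{|x|\ge e^{-\lambda}}$ at the cost of $\nu$. By Lemma A.1(b), it then suffices to show that

$$
\int e^{-\kappa|y|}w_1(x+ye_\mu)\,dy\lesssim w(x)+\nu .
$$

The range $|y|>\sigma/\lambda$ contributes at most $e^{\lambda-\lambda^2}$. Let $|y|\le\sigma/\lambda$. If $|x|\ge\rho$, the integrand is at most $\nu$. If $|x|<\rho$, then

$$
\operatorname{erfc}(|x+ye_\mu|/2\sigma)\le C\operatorname{erfc}(|x|/2\sigma)\le Cw(x),
$$

because $|(\ln\operatorname{erfc})'(u)|\le2u+2$ for $u\ge0$. The integral of the truncated factor $|x+ye_\mu|^{-1}$ is at most $C\lambda$. This proves the bound.

Grönwall's inequality completes the proof. ∎

*Proof of Proposition 7.* We have $G_j=\nabla\Phi(s_j)+(\chi*E)(s_j)$. By (A5), (A7) and the Cauchy–Schwarz inequality,

$$
\mathcal N_j^2+|G_j|^2\lesssim1+(|F_j|-\Lambda)_+^2+(\omega*q^2)(s_j).
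$$

Lemma A.1(c) gives

$$
\langle T_j\rangle_t\lesssim\langle\mathcal N_j\rangle_t+\sum_{i,\mu}\int\varpi(x_i-s_j)|p^{\rm hi}_{i\mu}\Psi_t|^2 .
$$

Sum the nonconstant terms in these bounds over $j$, using (3). The result is $\lesssim D+\langle U_\gamma+T_\gamma\rangle_t\lesssim D+1$. Dividing those terms by a power of $\lambda$ defines $d_j(t)$. ∎

## Appendix B: Finite differences

*Proof of Proposition 8.* Set $s_j=0$ and drop the index $j$. We work in Fock space, so that $H$, $\mathcal N$ and $G$ act on every particle sector. Test functions $v$ are smooth and supported in $|x|\le\sigma$. The Pauli principle gives $\|a(v)\|=\|v\|$ and, for one-body operators $O\ge0$,

$$
a^*(v)\,\mathrm d\Gamma(O)\,a(v)\le\|v\|^2\,\mathrm d\Gamma(O). \tag{B1}
$$

*Step 1: The equation of motion.* Define $r_z$ by

$$
|x-z|^{-1}=\bar\phi(z)+x\cdot\nabla\bar\phi(-z)+r_z(x).
$$

Taylor's formula and the local square integrability of $|x|^{-1}$ give $\|r_zv\|\lesssim\varpi(z)\|v\|_\infty$. The vector $\varphi_v=a(v)\Psi_t$ satisfies

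$$
i\dot\varphi_v=(H+\Xi)\varphi_v+B(v)\Psi_t,\qquad\Xi=\mathrm d\Gamma(\bar\phi)-\sum_kZ_k\bar\phi(y_k), \tag{B2}
$$

where

$$
B(v)=a\Bigl(-\Delta v-\sum_kZ_kr_{y_k}v\Bigr)+\sum_\mu G_\mu\,a(x_\mu v)+X(v),\qquad X(v)=\int a_z^*a_z\,a(r_zv)\,dz .
$$

In particular, $P'(t)=2\operatorname{Im}\langle\varphi_u,B(u)\Psi_t\rangle$.

*Step 2: Size of $B(v)$.* Suppose that $\|r_zv\|\le A\varpi(z)$. Anticommuting the two annihilation operators gives

$$
|\langle\Psi',X(v)\Psi\rangle|\le A\int\varpi(z)\|a_z\Psi'\|\|a_z\Psi\|\,dz\le A\|\mathcal N^{1/2}\Psi'\|\|\mathcal N^{1/2}\Psi\|.
$$

Since $\varpi=1$ on the support of $v$, we have $X(v)\mathcal N=(\mathcal N+1)X(v)$. Therefore

$$
\|X(v)\Psi\|\le A\|\mathcal N\Psi\|. \tag{B3}
$$

Call a real multiplication operator $\xi=\text{const}+\mathrm d\Gamma(\xi_0)$ *admissible* if

$$
|\xi_0|\lesssim1,\qquad|\nabla\xi_0|\lesssim\varpi,\qquad\|\xi\Psi_t\|\lesssim h(t)^{1/2}.
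$$

Examples are $1$, $G_\mu$, and $\mathrm d\Gamma(\xi_0)$ whenever $|\xi_0|+|\nabla\xi_0|\lesssim\varpi$. From $\xi a(v)=a(v)\xi-a(\xi_0v)$ and (B3), we obtain

$$
\|\xi\varphi_v\|\lesssim\|v\|\,h(t)^{1/2},\qquad\|B(v)\Psi_t\|\lesssim\|v\|_{C^2}\,h(t)^{1/2}.
$$

*Step 3: One more derivative.* An admissible $\xi$ commutes with $U$ and $\Xi$. By (B2),

$$
\Bigl|\frac d{dt}\langle\varphi_u,\xi\varphi_v\rangle\Bigr|\le|\langle\varphi_u,[T,\xi]\varphi_v\rangle|+\|B(u)\Psi_t\|\|\xi\varphi_v\|+\|\xi\varphi_u\|\|B(v)\Psi_t\|\lesssim\|v\|_{C^2}h(t). \tag{B4}
$$

For the commutator we used the bound

$$
\sum_i\int|\nabla\xi_0(x_i)|\bigl(|\varphi_u||\nabla_i\varphi_v|+|\varphi_v||\nabla_i\varphi_u|\bigr),
$$

followed by the Cauchy–Schwarz inequality and (B1).

*Step 4: Smoothing.* In the definition of $r_z$, multiply $|x-z|^{-1}$ by a fixed smooth function of $|x-z|/\eta$ that vanishes near $0$ and equals $1$ on $[1,\infty)$. Denote the results by $r^\eta_z$ and $B^\eta$. Then $\|(r_z-r_z^\eta)u\|\lesssim\sqrt\eta\,\varpi(z)$. By the argument for (B3), the function $J(t)=2\operatorname{Im}\langle\varphi_u,B^\eta(u)\Psi_t\rangle$ satisfies

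$$
|P'(t)-J(t)|\lesssim\sqrt{\eta\,h(t)} .
$$

For $|x|\le1$, the derivatives of $r_z^\eta(x)$ of order at most six in $x$ and at most one in $z$ are $\lesssim\eta^{-8}\varpi(z)$. Multiply by a fixed cutoff in $x$ and expand in the real Fourier basis $(\mathsf e_n)_{n\in\mathbb Z^3}$ of $[-\pi,\pi]^3$. This gives

$$
X^\eta(u)=\eta^{-8}\sum_n\langle n\rangle^{-6}\,\mathrm d\Gamma(\xi_n)\,a(\mathsf e_nu),\qquad|\xi_n|+|\nabla\xi_n|\lesssim\varpi,
$$

uniformly in $n$. Since $\|\mathsf e_nu\|_{C^2}\lesssim\langle n\rangle^2$, we may sum (B4) over $n$. The other terms of $B^\eta(u)$ are directly covered by (B4). Hence $|J'(t)|\lesssim\eta^{-8}h(t)$, and

$$
|P'(s)-P'(0)|\lesssim\sqrt{\eta\,h(s)}+\sqrt{\eta\,h(0)}+\eta^{-8}\int_0^sh .
$$

Averaging over $s\in[0,t]$ proves the proposition. ∎

## Appendix C: Dynamics without defect

*Proof of Proposition 9.* Let $B_j=B(s_j,\rho/4)$, and let $\Pi$ project onto the configurations with one electron in each $B_j$. All times below are at most $\lambda^{-C}$. Since $D=0$, Theorem A.2 gives $\langle T_\gamma\rangle_t\le\nu$.

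*Step 1: The electrons stay in their balls.* Let

$$
\vartheta(x)=\min\Bigl\{1,\exp\bigl(\min_j|x-s_j|/\sigma-\lambda/8\bigr)\Bigr\}.
$$

By Lemma A.1(c), $\frac d{dt}\langle\mathrm d\Gamma(\vartheta)\rangle_t\lesssim\langle\mathrm d\Gamma(\vartheta)+T_\gamma\rangle_t$. Hence $\langle\mathrm d\Gamma(\vartheta)\rangle_t\le\nu$.

The Lipschitz function $d(\mathbf x)=\max_j\min_i|x_i-s_j|$ satisfies $\Pi=1_{d<\rho/4}$. Let $g$ be the piecewise linear function of $d$ that rises from $0$ at $\rho/8$ to $1$ at $\rho/4$. Where $\nabla g\ne0$, some electron is at distance at least $\rho/8$ from all sites, so $\mathrm d\Gamma(\vartheta)\ge1$. By (A1),

$$
\Bigl|\frac d{dt}\langle g\rangle_t\Bigr|\lesssim\langle\mathrm d\Gamma(\vartheta)\rangle_t^{1/2}\|\nabla\Psi_t\|\le\nu .
$$

Since $\langle g\rangle_0=0$, we obtain $\|(1-\Pi)\Psi_t\|\le\nu$.

*Step 2: The vector $T_\gamma\Psi_t$ is negligible.* The state $\Psi_0$ is smooth and supported at distance at least $\rho/2$ from the singularities of $U$. Hence $\|H^2\Psi_0\|\le\mathrm{poly}$, and so $\|H\Psi_t\|_{H^2}\le\mathrm{poly}$.

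Let $U^\eta$ be obtained from $U$ by replacing each $|x|^{-1}$ with $\max(|x|,\eta)^{-1}$. Write

$$
T\Psi_t=(H-U^\eta)\Psi_t-(U-U^\eta)\Psi_t .
$$

The first term has $H^1$ norm at most $\mathrm{poly}\cdot\eta^{-2}$. The second has $L^2$ norm at most $\mathrm{poly}\cdot\sqrt\eta$ by (A1). Taking $\eta=L^{-1/5}$ gives $\|1_{T>L}T\Psi_t\|\le\mathrm{poly}\cdot L^{-1/10}$.

The operators $T_\gamma$ and $T$ commute, and $0\le T_\gamma\le T+9N\kappa^2$. For $L\ge9N\kappa^2$ it follows that

$$
\|T_\gamma\Psi_t\|\le\bigl(2L\langle T_\gamma\rangle_t\bigr)^{1/2}+\mathrm{poly}\cdot L^{-1/10}.
$$

Choosing $L=e^{c\lambda}$ with $c$ small gives $\|T_\gamma\Psi_t\|\le\nu$.

*Step 3: A lattice model.* The operator $\tilde H=\Pi(H-T_\gamma)\Pi=\Pi(U-T_\beta+\text{const})\Pi$ is bounded, and

$$
i\frac d{dt}\Pi\Psi_t=\tilde H\Pi\Psi_t-\Pi T_\beta(1-\Pi)\Psi_t+\Pi T_\gamma\Psi_t .
$$

By Steps 1 and 2, replacing $H$ with $\tilde H$ changes $P_j(t)$ and $P_j'(0)$ by at most $\nu$.

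Labeling each electron by its ball identifies the range of $\Pi$ with $\bigotimes_jL^2(B_j)$. The operator $\Pi T_\beta\Pi$ becomes a sum of one-site terms of norm $\lesssim1$, because moving an electron out of its ball leaves this range. For $x\in B_j$ and $x'\in B_l$,

$$
\frac1{|x-x'|}=\frac1{|x-s_l|}+\frac1{|s_j-x'|}-\frac1{|s_j-s_l|}+O\Bigl(\frac{\rho^2}{|s_j-s_l|^3}\Bigr).
$$

The resulting one-site potential $V(x)+\sum_{l\ne j}|x-s_l|^{-1}$ has gradient $-F_j$ at $s_j$, and its Hessian is $\lesssim1$ on $B_j$. Since $|F_j|\le\Lambda$, it differs from a constant by $\lesssim1$.

By (3), $\tilde H$ is therefore a constant plus a sum of one-site and two-site terms, and the terms containing any given site have total norm at most $J=\lambda^C$.

The measured observable is a one-site projection. Each term in its $(k-1)$-fold commutator with $\tilde H$ involves at most $k$ sites, so its $k$-fold commutator has norm at most $k!\,(2J)^k$. For $t\le1/(4J)$, its expectation under $\tilde H$ is thus within $2^{-\lambda}$ of its Taylor polynomial of degree $\lceil\lambda\rceil$. This polynomial is the required $\tilde P_j$. ∎
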